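\documentclass[3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\biboptions{sort&compress}
\newdefinition{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{Chirp Parameter Identifiability and Rank-Constrained Feasibility:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yang, Ge and Wang showed that $K$ chirps, with normalized chirp rates bounded in modulus by a known $\delta<\frac12$, are identifiable from $N$ equispaced samples exactly when a rank-constrained Hankel--Toeplitz feasibility problem of sufficient size has a unique solution. This paper gives a short, self-contained proof. Two unitary shifts act on the Gram vectors of the whole block matrix. They commute by the Cayley--Hamilton theorem, and diagonalizing them decomposes all the blocks at once. No Vandermonde decomposition theorem is invoked. The proof covers all sample sizes and matrix sizes of the original statement. We correct a misprinted sign in that statement and exclude only a single chirp of zero amplitude; both adjustments are shown to be necessary.
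\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear chirp is a complex exponential with a quadratic phase, described by an amplitude, an initial frequency and a chirp rate. Mixtures of chirps arise in radar, sonar and communications, and a basic question is whether finitely many noiseless samples of a mixture determine its parameters. Yang, Ge and Wang \cite[Theorem 4]{YGW} gave a necessary and sufficient condition. They regard the samples as entries of a two-dimensional (2-D) harmonic signal taken along a parabola, and characterize identifiability by the unique solvability of a rank-constrained matrix problem.

Their proof rests on two earlier theorems. The first is the Hankel--Toeplitz characterization of spectrally sparse signals of Wu, Yang, Stoica and Xu \cite{WYSX}. It is reached in stages: one decomposes the Toeplitz block, shows that its column space contains that of the Hankel block, and then exploits the Hankel structure (see the account in \cite{WYCX}). In two dimensions, the first stage is already a substantial result, the Vandermonde decomposition of multilevel Toeplitz matrices. Yang, Xie and Stoica \cite{YXS} proved it by induction on the number of levels, with an auxiliary lemma based on Kronecker's theorem. Andersson and Carlsson \cite{AC} derived it from the 1-D Carath\'eodory--Fej\'er theorem by a tensor product argument; see \cite{QZ} for recent work on its rank thresholds. The second theorem is the frequency-selective Vandermonde decomposition of Yang and Xie \cite{YX}, which handles the bound on the chirp rates.

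Another line of work obtains such decompositions from shift operators. A unitary shift of Gram vectors was used for block Toeplitz matrices by Gurvits and Barnum \cite{GB}, and it reappears in \cite{YXS,YX}. In several variables the shifts must also commute, which is usually ensured by a flatness or commutation hypothesis. See Curto and Fialkow \cite{CF} for flat extensions, Kimsey and Woerdeman \cite{KW} for matrix-valued trigonometric moments, and \cite[Section 3.3.1]{SVKL} for a recent proof by commuting unitaries. We borrow this method.

This paper applies the method to the whole Hankel--Toeplitz matrix, so that the separate stages above are no longer needed. The simplifications are as follows.
\begin{itemize}
\item After half of the Gram vectors are listed in reverse order, the same two shifts act on both halves. One diagonalization then decomposes the Toeplitz and Hankel blocks together and pairs each frequency with its chirp rate.
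\item The shifts commute because of the rank bound and the Cayley--Hamilton theorem. No flat extension, Carath\'eodory--Fej\'er or Kronecker theorem is used, and chirps that share a frequency or a chirp rate need no special treatment.
\item The rest of the argument is polynomial interpolation. The sample bound $N\geq 2K$, which the proof in \cite{YGW} invokes, is not used.
\end{itemize}
The theorem itself is that of \cite{YGW}, with a misprinted sign corrected and a single chirp of zero amplitude excluded; see Remarks \ref{rem:sign} and \ref{rem:zero}.

Section \ref{sec:problem} defines identifiability, Section \ref{sec:theory} states and proves the theorem, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}

Fix integers $K,N\geq1$ and a number $0<\delta<\frac12$. A \emph{parameter list} is an unordered list $\theta=\{(s_k,f_k,\tau_k)\}_{k=1}^K$ with $s_k\in\bC$, $|f_k|\leq\frac12$ and $|\tau_k|\leq\delta$. As usual, the frequencies $\frac12$ and $-\frac12$ are identified. The list \emph{fits} $\m y\in\bC^N$ if
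\begin{equation}
y[n]=\sum_{k=1}^K s_k e^{i2\pi(f_kn+\tau_kn^2)},\qquad n=0,\dots,N-1. \label{eq:model}
\end{equation}
It is \emph{uniquely identifiable} from $\m y$ if it is the only parameter list that fits $\m y$.

We call $\zeta_k=(e^{i2\pi f_k},e^{i2\pi\tau_k})$ the \emph{node} of the $k$th chirp; it determines $(f_k,\tau_k)$. For $\zeta=(z,w)$ and $\gamma=(j,p)\in\mathbb Z^2$, write $\zeta^\gamma=z^jw^p$. Then \eqref{eq:model} reads $y[n]=\sum_k s_k\zeta_k^{(n,n^2)}$.

\section{Theory}\label{sec:theory}

Let $M\geq\max\{N,2K+1\}$ be odd, and put
\[
a=\frac{M-1}{2},\qquad b=\frac{(M-1)^2}{2},\qquad \Omega=\{0,\dots,a\}\times\{0,\dots,b\}.
\]
Note that $a,b\geq K$. An $M\times[(M-1)^2+1]$ matrix $\m Y$ has entries $Y[\gamma]$ with $\gamma\in\Omega+\Omega$. Its 2-level Hankel matrix $\cH\m Y$, and an $(a+1,b+1)$, 2-level Toeplitz matrix $\m T$ with generating array $t$, are given by
\[
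(\cH\m Y)[\alpha,\beta]=Y[\alpha+\beta],\qquad T[\alpha,\beta]=t[\alpha-\beta],\qquad \alpha,\beta\in\Omega.
\]
From the leading block of $\m T$ we form the $b\times b$ matrix $\m T_\delta$ with
\begin{equation}
T_\delta[p,q]=t[0,p-q-1]-2\cos(2\pi\delta)\,t[0,p-q]+t[0,p-q+1],\qquad 0\leq p,q<b. \label{eq:Tdelta}
\end{equation}
We write $\m A\geq\m0$ if $\m A$ is positive semidefinite, and $\m A\in\bS_+^K$ if moreover its rank is at most $K$.

\begin{thm}[{Yang, Ge and Wang \cite[Theorem 4]{YGW}}]\label{thm:main}
Let the parameter list $\theta$ fit $\m y$, with $s_1\neq0$ if $K=1$, and let $M\geq\max\{N,2K+1\}$ be odd. Then $\theta$ is uniquely identifiable from $\m y$ if and only if exactly one pair $(\m Y,\m T)$ of the above form satisfies
\begin{align}
&\begin{bmatrix}\overline{\m T}&\overline{\cH\m Y}\\ \cH\m Y&\m T\end{bmatrix}\in\bS_+^K, \label{eq:rank}\\
&\m T_\delta\geq\m0, \label{eq:band}\\
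&Y[n,n^2]=y[n],\qquad n=0,\dots,N-1. \label{eq:data}
\end{align}
\end{thm}

We need two lemmas. The first is the familiar linear independence of exponentials.

\begin{lem}\label{lem:indep}
Let $\xi_1,\dots,\xi_L\in\bC^2$ be distinct. If $\sum_l x_l\xi_l^\gamma=0$ for all $\gamma\in\{0,\dots,L-1\}^2$, then $x_1=\dots=x_L=0$.
\end{lem}

\begin{proof}
Write $\xi_l=(z_l,w_l)$ and fix $k$. For each $l\neq k$, choose one of the polynomials $z-z_l$ and $w-w_l$ that is nonzero at $\xi_k$. Their product $P$ has degree less than $L$, so $0=\sum_l x_lP(\xi_l)=x_kP(\xi_k)$, and $x_k=0$.
\end{proof}

The second lemma is the main step. Besides the Cayley--Hamilton theorem, it uses two textbook facts \cite{HJ}. Two finite families in $\bC^r$ with the same Gram matrix are mapped one to the other by a unitary matrix, and commuting unitary matrices have a common orthonormal eigenbasis.

\begin{lem}\label{lem:decomp}
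If $(\m Y,\m T)$ satisfies \eqref{eq:rank}, then there are $r\leq K$ points $\xi_k=(z_k,w_k)$ with $|z_k|=|w_k|=1$, not necessarily distinct, and numbers $c_k,d_k\in\bC$ such that all entries of $\m Y$ and $t$ are given by
\begin{equation}
Y[\gamma]=\sum_{k=1}^r c_k\overline{d_k}\,\xi_k^\gamma,\qquad
t[\gamma]=\sum_{k=1}^r|c_k|^2\xi_k^\gamma=\sum_{k=1}^r|d_k|^2\xi_k^\gamma. \label{eq:decomp}
\end{equation}
\end{lem}

\begin{proof}
Let $r$ be the rank of the matrix in \eqref{eq:rank}; we may assume $r\geq1$. This matrix is positive semidefinite, so $\overline{t[\gamma]}=t[-\gamma]$, and there are vectors $\m u_\alpha,\m v_\alpha$, $\alpha\in\Omega$, which together span $\bC^r$ and satisfy
\begin{equation}
\m v_\beta^H\m v_\alpha=t[\alpha-\beta],\qquad
\m u_\beta^H\m u_\alpha=t[\beta-\alpha],\qquad
\m u_\beta^H\m v_\alpha=Y[\alpha+\beta]. \label{eq:gram}
\end{equation}
Put $\mu=(a,b)$ and form the $r\times2$ matrices $\m X_\alpha=[\m v_\alpha,\ \m u_{\mu-\alpha}]$. Then
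\[
\m X_\beta^H\m X_\alpha=
\begin{bmatrix}t[\alpha-\beta]&\overline{Y[\mu+\beta-\alpha]}\\ Y[\mu+\alpha-\beta]&t[\alpha-\beta]\end{bmatrix}
\]
depends only on $\alpha-\beta$. Shifting the index therefore preserves all inner products, and there are $r\times r$ unitary matrices $\m U,\m V$ with
\[
\m U\m X_{j,p}=\m X_{j+1,p}\quad(j<a),\qquad \m V\m X_{j,p}=\m X_{j,p+1}\quad(p<b).
\]
In particular, $\m X_{j,p}=\m U^j\m V^p\m X_{0,0}$ for all $(j,p)\in\Omega$.

By the Cayley--Hamilton theorem, every power of an $r\times r$ matrix is a linear combination of its powers with exponents $0,\dots,r-1$. Hence the columns of the $\m X_{j,p}$ with $j,p<r$ already span $\bC^r$. Since $r\leq K\leq\min\{a,b\}$, for these indices we have
\[
\m U\m V\m X_{j,p}=\m X_{j+1,p+1}=\m V\m U\m X_{j,p}.
\]
Thus $\m U\m V=\m V\m U$.

After a unitary change of basis, which preserves \eqref{eq:gram}, we have $\m U=\operatorname{diag}(z_k)$ and $\m V=\operatorname{diag}(w_k)$. Let $c_k$ and $d_k$ be the $k$th entries of $\m v_{0,0}$ and $\m u_{0,0}$. The $k$th entries of $\m v_\alpha$ and $\m u_\alpha$ are then $c_k\xi_k^\alpha$ and $d_k\xi_k^{-\alpha}$. Substituting them into \eqref{eq:gram} gives \eqref{eq:decomp}.
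\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $(\m Y,\m T)$ \emph{feasible} if it satisfies \eqref{eq:rank}--\eqref{eq:data}. If $t[0,p]=\sum_k\rho_kw_k^p$ for $|p|\leq b$, with $|w_k|=1$, then \eqref{eq:Tdelta} gives, for every polynomial $h(w)=\sum_{p=0}^{b-1}h_pw^p$,
\begin{equation}
\sum_{p,q}h_p\,T_\delta[p,q]\,\overline{h_q}
=2\sum_k\rho_k\bigl(\Re w_k-\cos(2\pi\delta)\bigr)|h(w_k)|^2. \label{eq:form}
\end{equation}
The factor $\Re w-\cos(2\pi\delta)$ is nonnegative on the arc $I=\{e^{i2\pi\tau}:|\tau|\leq\delta\}$ and negative on the rest of the unit circle.

Every list $\theta$ that fits $\m y$ yields a feasible pair $(\m Y_\theta,\m T_\theta)$, defined by
\[
Y_\theta[\gamma]=\sum_{k=1}^K s_k\zeta_k^\gamma,\qquad t_\theta[\gamma]=\sum_{k=1}^K|s_k|\zeta_k^\gamma.
\]
Indeed, \eqref{eq:data} is \eqref{eq:model}, and \eqref{eq:band} follows from \eqref{eq:form}. For \eqref{eq:rank}, put $Z[\alpha,k]=\sqrt{s_k}\,\zeta_k^\alpha$, as in \cite{WYCX}. Then $\cH\m Y_\theta=\m Z\m Z^\top$ and $\m T_\theta=\m Z\m Z^H$, so the block matrix equals $\m G\m G^H$, where $\m G=\bigl[\begin{smallmatrix}\overline{\m Z}\\ \m Z\end{smallmatrix}\bigr]$ has $K$ columns.

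Suppose that the given $\theta$ has a zero amplitude or a repeated node. Then $K\geq2$. Since a chirp of zero amplitude can be moved to any node, some list that fits $\m y$ has $\zeta_1=\zeta_2$. Replacing $(s_1,s_2)$ by $(s_1+x,s_2-x)$ preserves the fit and makes $t[0,0]=\sum_k|s_k|$ arbitrarily large. So neither the list nor the feasible pair is unique, and the equivalence holds. We may therefore assume that $\theta$ has nonzero amplitudes and distinct nodes.

($\Leftarrow$) Let $\theta'$ fit $\m y$. The feasible pair is unique, so $\m Y_{\theta'}=\m Y_\theta$. This matrix has at least $2K$ rows and columns, and the two lists involve at most $2K$ distinct nodes. By Lemma \ref{lem:indep}, they carry the same total amplitude at each node. Hence $\theta'$ contains all $K$ nodes of $\theta$. Having only $K$ members, it contains each of them once, with the same amplitude. Thus $\theta'=\theta$.

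($\Rightarrow$) Let $(\m Y,\m T)$ be feasible, and write it as in \eqref{eq:decomp}. If some $w_k$ lies outside $I$, then
\[
h(w)=\prod_{l:\,w_l\in I}(w-w_l)
\]
has degree less than $r\leq b$. Use this $h$ in \eqref{eq:form}, with $\rho_k=|c_k|^2$. The terms with $w_k\in I$ vanish, and each other term is a negative multiple of $|c_k|^2$. So \eqref{eq:band} forces $c_k=0$ whenever $w_k\notin I$.

Take the chirps with amplitudes $c_k\overline{d_k}$ and nodes $\xi_k$ for which $w_k\in I$, and add copies of $(0,0,0)$ until there are $K$ of them. This gives a parameter list $\theta'$ with $\m Y=\m Y_{\theta'}$, which fits $\m y$ by \eqref{eq:data}. Identifiability gives $\theta'=\theta$, and so $\m Y=\m Y_\theta$.

Since $\theta$ has no zero amplitude, nothing was added. Thus $r=K$ and, after reordering, $\xi_k=\zeta_k$ and $c_k\overline{d_k}=s_k$. These nodes are distinct, so Lemma \ref{lem:indep}, applied to the two expressions for $t$ in \eqref{eq:decomp}, gives $|c_k|=|d_k|$. Hence $|c_k|^2=|s_k|$, that is, $\m T=\m T_\theta$.
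\end{proof}

The use of \eqref{eq:form} to confine the nodes to $I$ is the standard localizing argument \cite{CF,YX}; a multidimensional version appears in \cite{LZDW}. We end with three remarks on the statement.

\begin{remark}\label{rem:sign}
In \cite[Theorem 4]{YGW}, the middle term of \eqref{eq:Tdelta} is printed with a plus sign. This is a misprint, since \cite[Lemma 2]{YGW} with the interval $[-\delta,\delta]$ gives the minus sign. The printed matrix is $\m T_{1/2-\delta}$, and with it the equivalence fails. To see this, take $K=1$, $N=3$, $\delta=\frac18$ and the chirp $(1,0,\frac18)$. It is identifiable, because $y[0]$, $y[0]y[2]/y[1]^2=e^{i4\pi\tau}$ and $y[1]/y[0]$ determine $s$, $\tau$ and $f$ in turn. The triple $(1,\frac12,-\frac38)$ has the same samples, as $n^2-n$ is even. Both triples have $|\tau|\leq\frac12-\delta$, so both yield solutions of the printed problem, with $Y[1,0]=1$ and $Y[1,0]=-1$ respectively.
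\end{remark}

\begin{remark}\label{rem:zero}
The case $K=1$, $s_1=0$, in which no signal is present, has to be excluded. There $f_1$ and $\tau_1$ are arbitrary. Yet $(\m0,\m0)$ is the only feasible pair, because \eqref{eq:decomp} with $r=1$ would give $c_1\overline{d_1}=y[0]=0$ and $|c_1|=|d_1|$, so that $c_1=d_1=0$.
\end{remark}

\begin{remark}
The proof uses the choice of $M$ only to ensure that $a,b\geq K$ and that the sampled positions lie in $\Omega+\Omega$. The theorem therefore holds, with $\m Y$ of size $(2a+1)\times(2b+1)$, for all integers $a\geq\max\{K,\frac{N-1}{2}\}$ and $b\geq\max\{K,\frac{(N-1)^2}{2}\}$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The identifiability criterion of Yang, Ge and Wang, in the form of Theorem \ref{thm:main}, was derived from textbook linear algebra. One simultaneous diagonalization and two interpolating polynomials take the place of the multilevel Vandermonde, Hankel--Toeplitz and frequency-selective decomposition theorems. The argument does not use the parabolic shape of the sampling set, so it applies equally to 2-D harmonic retrieval from any other set of entries of $\m Y$.

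\begin{thebibliography}{99}

\bibitem{YGW}
Z.~Yang, S.~Ge, W.~Wang, Pursuing the limit of chirp parameter identifiability: A computational approach, arXiv:2507.01286 (2025).

\bibitem{WYSX}
X.~Wu, Z.~Yang, P.~Stoica, Z.~Xu, Maximum likelihood line spectral estimation in the signal domain: A rank-constrained structured matrix recovery approach, IEEE Trans. Signal Process. 70 (2022) 4156--4169.

\bibitem{WYCX}
X.~Wu, Z.~Yang, J.-F.~Cai, Z.~Xu, Fast and provable spectral super-resolution via low-rank Hankel-Toeplitz matrix factorization, arXiv:2612.39089 (2026).

\bibitem{YXS}
Z.~Yang, L.~Xie, P.~Stoica, Vandermonde decomposition of multilevel Toeplitz matrices with application to multidimensional super-resolution, IEEE Trans. Inf. Theory 62 (2016) 3685--3701.

\bibitem{AC}
F.~Andersson, M.~Carlsson, On the Kronecker and Carath\'eodory-Fej\'er theorems in several variables, arXiv:1506.05566 (2015).

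\bibitem{QZ}
L.~Qian, T.~Zhang, Bound entanglement as a trigonometric moment problem, arXiv:2611.24473 (2026).

\bibitem{YX}
Z.~Yang, L.~Xie, Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications, Signal Process. 142 (2018) 157--167.

\bibitem{GB}
L.~Gurvits, H.~Barnum, Largest separable balls around the maximally mixed bipartite quantum state, Phys. Rev. A 66 (2002) 062311.

\bibitem{CF}
R.~E.~Curto, L.~A.~Fialkow, Truncated $K$-moment problems in several variables, J. Operator Theory 54 (2005) 189--226.

\bibitem{KW}
D.~P.~Kimsey, H.~J.~Woerdeman, The truncated matrix-valued $K$-moment problem on $\mathbb R^d$, $\mathbb C^d$, and $\mathbb T^d$, Trans. Amer. Math. Soc. 365 (2013) 5393--5430.

\bibitem{SVKL}
I.~Sakos, A.~Varvitsiotis, G.~Korpas, W.~Lin, Global optimization for parametrized quantum circuits, arXiv:2603.21757 (2026).

\bibitem{HJ}
R.~A.~Horn, C.~R.~Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

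\bibitem{LZDW}
Y.~Li, X.~Zhang, Z.~Ding, X.~Wang, Compressive multidimensional harmonic retrieval with prior knowledge, arXiv:1904.11404 (2019).

\end{thebibliography}

\end{document}
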